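\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\operatorname{vert}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\forb}{\operatorname{forb}}
\newcommand{\sg}{\operatorname{sg}}

\title{Forbidding one facet of an explicit 0-1 polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a 0-1 polytope given by a system of linear inequalities of encoding length $m$, and let $F$ be a facet of $P$. Angulo, Ahmed, Dey, and Kaibel left open the complexity of linear optimization over the vertices of $P$ outside $F$. We show that this problem has no polynomial algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$, and no algorithm with running time $m^{o(\log m/\log\log m)}$ unless the Exponential Time Hypothesis fails. Unconditionally, the convex hull of the remaining vertices can have extension complexity $m^{\Omega(\log m)}$, and its semidefinite extension complexity is not polynomially bounded. In all our instances, the slack of $F$ at a vertex is $0$, $1$, or $2$. Whether the problem is $\mathcal{NP}$-hard remains open.
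\end{abstract}

\section{Introduction}

For a polytope $P$, let $\VV(P)$ be its vertex set and let $\xc(P)$ be the least number of facets of a polytope that projects onto $P$. For a face $F$ of $P$, we write $\forb(P,F):=\conv(\VV(P)\setminus\VV(F))$. We study the following case of the forbidden-vertices problem of Angulo, Ahmed, Dey, and Kaibel \cite{AADK}.

\begin{definition}\label{problem}
An instance of the forbidden-facet problem consists of a system of linear inequalities that is promised to define a 0-1 polytope $P$, an inequality defining a facet $F$ of $P$, and a vector $c$. The task is to minimize $c^\top x$ over $\VV(P)\setminus\VV(F)$. We denote the encoding length of the instance by $m$.
\end{definition}

The classification in \cite{AADK} distinguishes whether $P$ is a 0-1 polytope, whether it is given by inequalities or by an oracle, and whether the forbidden vertices are given as a list or as a face. Exactly one case is left open there: a face of a 0-1 polytope given by inequalities. This case is polynomially solvable for totally unimodular systems with integral right-hand side, where a facet is removed by shifting its inequality by one \cite[Proposition~19]{AADK}.

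The closest negative result is \cite[Theorem~18]{AADK}. It places the Hamiltonian cycles of $K_n$ between the edge sets of cardinality $n-1$ and $n+1$. The resulting 0-1 polytope is tractable, and it becomes hard when its bottom facet is removed. However, it has a facet for every set of $n$ edges that is not a tour, and the compact extension constructed for it has fractional vertices. Other hardness results for vertices of explicit systems concern polytopes that are not 0-1 \cite[Proposition~10]{AADK} or unbounded polyhedra \cite{FLM,BEGT}. The recent bounds of Angulo \cite{Angulo} concern lists of vertices of the cube. To our knowledge, no superpolynomial lower bound was known in the setting of Definition~\ref{problem}, either for algorithms or for extended formulations.

Our results are as follows.

\begin{itemize}
\item In Section~\ref{levels}, we take a constraint system of bounded degree with $k$ variables and $D$ values, and realize its solutions as a projection of the middle level of a 0-1 polytope with three levels. The polytope is described by $2^{O(k)}+kD^{O(1)}$ inequalities, although there are $D^k$ candidate solutions. The idea of hiding a hard set in a middle level is from \cite{AADK}. What is new is doing so with few inequalities and no fractional vertices.
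\item In Section~\ref{app}, we deduce that the forbidden-facet problem is not polynomially solvable unless $\mathrm{FPT}=\mathrm{W}[1]$, and not solvable in time $m^{o(\log m/\log\log m)}$ under the Exponential Time Hypothesis (ETH). We also give instances with $\xc(\forb(P,F))\geq m^{\Omega(\log m)}$.
\item In Section~\ref{sdp}, we rule out semidefinite formulations of polynomial size.
\end{itemize}

Table~\ref{classif} shows the resulting picture. We do not prove $\mathcal{NP}$-hardness. Our polytopes have only $m^{O(\log m)}$ vertices, so a larger lower bound would need a different construction.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l}
Polytope $P$ & Optimization after removing a facet\\
\hline
0-1, totally unimodular system & Polynomial \cite[Prop.~19]{AADK}\\
0-1, explicit system & Not polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$ (Thm.~\ref{hard})\\
0-1, separation oracle & $\mathcal{NP}$-hard \cite[Thm.~18]{AADK}\\
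General, explicit system & $\mathcal{NP}$-hard \cite[Prop.~10]{AADK}
\end{tabular}
\caption{Complexity of removing one facet.}\label{classif}
\end{table}

We will use a standard fact on monotone matchings twice. Let $[D]:=\{1,\ldots,D\}$. We view $x\in\RR^D_+$ as a mass distribution on $[D]$, and write $x(I):=\sum_{p\in I}x_p$, $x({<}\theta):=\sum_{p<\theta}x_p$, and so on. The \emph{lowest $\lambda$ of $x$} is the vector obtained by collecting mass from $x_1,x_2,\ldots$ until the total is $\lambda$. The highest $\lambda$ is defined symmetrically.

\begin{lemma}\label{match}
Let $x,y\in\RR^D_+$ and $\lambda,\gamma\geq0$ with $\lambda+\gamma\leq\min\{x([D]),y([D])\}$. There is a nonnegative weighting of the pairs $(p,r)\in[D]^2$, with marginals at most $x$ and $y$, total weight $\lambda$ on $p<r$, and total weight $\gamma$ on $p\geq r$, if and only if
$$x({<}\theta)+y({>}\theta)\geq\lambda\quad\text{and}\quad x({\geq}\theta)+y({<}\theta)\geq\gamma\qquad\text{for all }\theta\in[D].$$
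In that case, one is obtained by matching, in increasing order, the lowest $\lambda$ of $x$ with the highest $\lambda$ of $y$, and the highest $\gamma$ of $x$ with the lowest $\gamma$ of $y$.
\end{lemma}
\begin{proof}
If $p<r$, then $p<\theta$ or $r>\theta$. If $p\geq r$, then $p\geq\theta$ or $r<\theta$. This proves necessity.

The two matchings use disjoint parts of $x$ and of $y$. Let $(p,r)$ be the pair at a generic position $t\in(0,\lambda)$ of the first one. Then $x({<}p)<t$ and $y({>}r)<\lambda-t$, so $p\geq r$ would violate the first inequality for $\theta=p$. At a generic position of the second one, $x({>}p)<\gamma-t$ and $y({<}r)<t$, so $p<r$ would violate the second inequality for $\theta=r$.
\end{proof}

\section{0-1 polytopes with three levels}\label{levels}

Fix a constant $\Delta$. Constants hidden in $O(\cdot)$ may depend on $\Delta$.

\begin{definition}
An order system consists of a set $V$ of $k$ variables, each taking a value $s_v\in[D]$, where $D\geq2$, and a set of links. A link is a constraint $\varphi(s_v)\geq\varphi'(s_{v'})$, where $v\neq v'$ and $\varphi,\varphi':[D]\to[D]$ are arbitrary maps given by tables. Each variable occurs in at most $\Delta$ links.
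\end{definition}

Note that two links express an equation $\varphi(s_v)=\varphi'(s_{v'})$. We encode an assignment $s$ by the concatenation of unit vectors $(e_{s_v})_{v\in V}\in\{0,1\}^{kD}$. This section is devoted to the following result.

\begin{theorem}\label{main}
Given an order system, one can compute in time $2^{O(k)}D^{O(1)}$ an affine function $T$ and a system of $2^{O(k)}+kD^{O(1)}$ inequalities in $O(kD)$ variables that defines a 0-1 polytope $P$, such that:
\begin{enumerate}
\item[(i)] $T$ takes values in $\{-1,0,1\}$ on $\VV(P)$, and the value $1$ is attained;
\item[(ii)] $T\geq-1$ defines a facet $F$ of $P$;
\item[(iii)] a coordinate projection maps the vertices with $T=0$ onto the encodings of the solutions of the order system.
\end{enumerate}
\end{theorem}

The plan is to write the solution set as the intersection of two relaxations, called $A$ and $B$. A point of either relaxation picks one element from each of $O(k)$ copies of $[D]$. The top and bottom levels of $P$ are modeled on $A$ and $B$, except that exactly one copy has an element too many or too few. These defects determine the level. They also allow us to write the midpoint of a point of $A$ and a different point of $B$ as the midpoint of two vertices.

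\subsection{The vertices}

A \emph{group} is a copy of $[D]$, and a \emph{unit} is a pair $(a,b)$ of a left group and a right group. Different units share no group. Each variable $v$ has four \emph{private} units, numbered $1,\ldots,4$. It owns their eight groups, and we set $\varphi_l:=\mathrm{id}$ for each such group $l$. Each link $\varphi(s_v)\geq\varphi'(s_{v'})$ has one further unit $(a,b)$. Here $v$ owns $a$ and $v'$ owns $b$, and we set $\varphi_a:=\varphi$ and $\varphi_b:=\varphi'$. The groups of links are called \emph{ports}, and $W_v$ is the set of ports owned by $v$. The number of groups is $g\leq(8+\Delta)k$.

For $x\in\RR^{gD}$, let $x^l\in\RR^D$ be its part in group $l$. Set $\eta_l:=1$ for private groups and $\eta_l:=-1$ for ports, and define
$$\tau_l(x):=x^l([D])-1,\qquad T(x):=\sum_l\eta_l\tau_l(x).$$

A \emph{configuration} $X$ assigns a set $X_l\subseteq[D]$ to each group. We identify it with its incidence vector. For nonempty sets we use the following terms.
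\begin{itemize}
\item A unit $(a,b)$ is \emph{strict} if $\min X_a<\max X_b$, and \emph{closed} if $\max X_a\geq\min X_b$.
\item A left group $l$ \emph{accepts} $s$ if $\min X_l\leq\varphi_l(s)$. A right group $l$ accepts $s$ if $\max X_l\geq\varphi_l(s)$.
\item At a variable $v$, the value $s$ is \emph{selected on} $W\subseteq W_v$ if all private groups of $v$ and all ports in $W$ accept $s$.
\end{itemize}
Strictness and acceptance depend only on left minima and right maxima, and they survive lowering the former and raising the latter. Closedness depends only on left maxima and right minima, and it survives raising the former and lowering the latter. A unit of two singletons is strict or closed, but not both. Finally,
\begin{equation}\label{tie}
\text{if $s$ is selected and a private unit $(a,b)$ is not strict, then }\min X_a=s=\max X_b.
\end{equation}

The \emph{scenarios} are $A$, $B$, and $l^+,l^-$ for each group $l$. Their signs are $\sg(A):=1$, $\sg(B):=-1$, and $\sg(l^\pm):=\pm\eta_l$. A scenario prescribes the cardinalities of the sets: all are singletons, except that $|X_l|=2$ in $l^+$ and $X_l=\emptyset$ in $l^-$.

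The \emph{type} of a scenario $\sigma$ at $v$ is $\sigma$ itself if $\sigma=l^\pm$ for a group $l$ owned by $v$. Otherwise it is $A$ if $\sg(\sigma)=1$, and $B$ if $\sg(\sigma)=-1$. A \emph{state} of type $\rho$ at $v$ assigns sets to the groups owned by $v$, with the cardinalities prescribed by $\rho$, subject to the condition below. All units in this list are private units of $v$.

\begin{center}\small
\begin{tabular}{l|p{8.8cm}}
Type & Condition\\
\hline
$A$ & Some unit is strict, or some value is selected on $W_v$.\\
$B$ & All four units are closed.\\
$l^+$, $l$ private & The condition of type $A$ holds, and the unit of $l$ is closed.\\
$l^-$, $l$ private & The three units not containing $l$ are closed.\\
$w^+$, $w\in W_v$ & Units 3 and 4 are closed. Moreover, unit 1 or 2 is strict, or some value is selected on $\{w\}$.\\
$w^-$, $w\in W_v$ & Units 1 and 2 are closed. Moreover, unit 3 or 4 is strict, or some value is selected on $W_v\setminus\{w\}$.
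\end{tabular}
\end{center}

A configuration is \emph{$\sigma$-feasible} if its restriction to each variable $v$ is a state of the type of $\sigma$ at $v$ and, in case $\sg(\sigma)=-1$, the units of all links are closed. The last condition makes sense, as no port is empty in a scenario of sign $-1$. Let $S_0$ be the set of configurations that are both $A$-feasible and $B$-feasible. Let $S$ consist of $S_0$ and all configurations that are $l^+$-feasible or $l^-$-feasible for some $l$. We have $T=0$ on $S_0$, and $T=\sg(l^\pm)$ on the $l^\pm$-feasible configurations.

\begin{proposition}\label{props}
The 0-1 polytope $\conv(S)$ satisfies (i)--(iii) of Theorem~\ref{main}.
\end{proposition}
\begin{proof}
In $X\in S_0$ all units are closed, so none is strict. Hence each variable $v$ has a value $s_v$ selected on $W_v$, and by (\ref{tie}) all its private sets equal $\{s_v\}$. If the unit $(a,b)$ of a link has entries $(p,r)$, then $\varphi_a(s_v)\geq p\geq r\geq\varphi_b(s_{v'})$. Thus $s$ is a solution. Conversely, a solution $s$ gives an element of $S_0$ by setting $X_l:=\{\varphi_l(s_v)\}$, where $v$ owns $l$. Projecting onto one private group per variable proves (iii).

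To attain $T=1$, take $\{1\}$ in all left groups and $\{D\}$ in all right groups, and then replace one private set by $\{1,D\}$. This proves (i).

For (ii), let $X^0$ have $\{D\}$ in all left groups and $\{1\}$ in all right groups. If we change the element of any one group and empty a different private group $l$, the result is $l^-$-feasible and lies in $F$. Hence the directions of $F$ include the $(gD-g)$-dimensional space along which $\tau=(\tau_l)_l$ is constant. Also, $\tau(F)$ contains $-e_l$ for each private $l$. For a port $w$, modify $X^0$ by setting $X_w:=\{1,D\}$ and giving unit 1 of its owner the entries $(1,D)$. The result is $w^+$-feasible, so $e_w\in\tau(F)$. Therefore $\dim F\geq(gD-g)+(g-1)=gD-1$. Since $F$ is a proper face, it is a facet.
\end{proof}

\subsection{The inequalities}

For each variable $v$, let $x^{(v)}$ be the part of $x$ in the groups owned by $v$, and define the local polytope
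$$R_v:=\conv\{(X,\sg(\rho))\ |\ \rho\text{ is a type and }X\text{ is a state of type $\rho$ at }v\}.$$
Let $P$ be the set of all $x\in\RR^{gD}$ such that
\begin{align}
\textstyle\sum_l\varepsilon_l\tau_l(x)&\leq1 &&\text{for all }\varepsilon\in\{-1,1\}^g,\label{budget}\\
x^a({\geq}\theta)+x^b({<}\theta)&\geq\tfrac12(1-T(x)) &&\text{for all links $(a,b)$ and }\theta\in[D],\label{link}\\
(x^{(v)},T(x))&\in R_v &&\text{for all }v\in V.\label{local}
\end{align}

To prove $P=\conv(S)$, we need two exchange lemmas. The first turns opposite defects into $A$ and $B$, locally. The second goes in the other direction, globally.

\begin{lemma}\label{cancel}
Let $v$ own $l$, and let $X$ and $Y$ be states at $v$ of types $l^+$ and $l^-$. Then $X+Y=U+Z$, where $U$ and $Z$ are convex combinations of states of type $A$ and of type $B$, respectively.
\end{lemma}
\begin{proof}
Suppose that $l=a$ is the left group of a private unit $(a,b)$. Write $X_a=\{p,q\}$ with $p<q$, $X_b=\{r\}$, and $Y_b=\{t\}$. The unit is closed in $X$, so $q\geq r$. Let $U$ be $X$ with this unit replaced by $(p,\max\{r,t\})$, and let $Z$ be $Y$ with this unit replaced by $(q,\min\{r,t\})$. Then $U$ has type $A$ by monotonicity, and $Z$ has type $B$. The case of a private right group is symmetric.

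Now let $l=w$ be a port. We give $U$ the element of $X_w$ that determines acceptance, and the elements of $Y$ in the other ports. The remaining port elements go to $Z$. Let $U$ take units 1 and 2 from $X$ and units 3 and 4 from $Y$. Let $Z$ take the remaining four units, which are closed. If $U$ has a strict unit, we are done.

Otherwise, no unit of $X$ or $Y$ is strict. Then $X$ selects some $s$ on $\{w\}$, and $Y$ selects some $t$ on $W_v\setminus\{w\}$. By (\ref{tie}), all private entries of $X$ equal $s$ and all those of $Y$ equal $t$. If $s=t$, then $U$ selects $s$ on $W_v$ and we are done. If $s\neq t$, we redistribute the private entries. Let those of $Z$ be the average of the all-$s$ and the all-$t$ vector, and let those of $U$ be the average of
$$\big((s,t),(t,s),(s,s),(s,s)\big)\quad\text{and}\quad\big((t,s),(s,t),(t,t),(t,t)\big).$$
Each of these two has a strict unit, as required.
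\end{proof}

\begin{lemma}\label{midpoint}
If $U$ is $A$-feasible and $Z$ is $B$-feasible, then $\frac12(U+Z)\in\conv(S)$.
\end{lemma}
\begin{proof}
If $U=Z$, this point lies in $S_0$. Suppose that they differ on a private unit $(a,b)$, with entries $(p,r)$ in $U$ and $(q,t)$ in $Z$. By exchanging entries between $U$ and $Z$, we may assume $p\leq q$ and $r\geq t$; this preserves feasibility by monotonicity. Recall that $q\geq t$. Replace the unit as follows.
\begin{center}
\begin{tabular}{l|l|l|c}
Case & In $U$ & In $Z$ & $l$\\
\hline
$p<t$ & $(\{p,q\},\{t\})$ & $(\emptyset,\{r\})$ & $a$\\
$p\geq t$, $r>t$ & $(\{p\},\{t,r\})$ & $(\{q\},\emptyset)$ & $b$\\
$p\geq t$, $r=t$ & $(\{p,q\},\{r\})$ & $(\emptyset,\{t\})$ & $a$
\end{tabular}
\end{center}
In the first and third cases $p<q$, so the sum $U+Z$ is always unchanged. The new unit of $U$ is closed. In the first case it is also strict, and in the other two cases its left minimum and right maximum are unchanged. Hence $U$ has become $l^+$-feasible, and $Z$ has become $l^-$-feasible.

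It remains to consider the case where $U$ and $Z$ agree on all private groups and differ at a port $w\in W_v$. All private units of $U$ are then closed, so $U$ selects a value on $W_v$. Move the element of $U_w$ into $Z_w$. This makes $U$ a $w^-$-feasible and $Z$ a $w^+$-feasible configuration.
\end{proof}

\begin{proposition}\label{integral}
$P=\conv(S)$.
\end{proposition}
\begin{proof}
Every element of $S$ satisfies (\ref{budget}). It satisfies (\ref{link}), because either $T=1$ or all links are closed. It also satisfies (\ref{local}): for an element of $S_0$, average its restrictions viewed as states of types $A$ and $B$. Thus $\conv(S)\subseteq P$.

Conversely, let $x\in P$. By (\ref{budget}), the numbers
$$\omega(l^\pm):=\max\{\pm\tau_l(x),0\},\qquad\omega(A):=\omega(B):=\tfrac12\Big(1-\sum_l|\tau_l(x)|\Big)$$
form a probability distribution on the scenarios, and $\sum_\sigma\sg(\sigma)\omega(\sigma)=T(x)$. We construct a random pair $(\sigma,X)$ such that $\sigma$ has distribution $\omega$, $X$ is $\sigma$-feasible, and $\mathbb E X=x$. This suffices. Indeed, the outcomes with $\sigma=l^\pm$ lie in $S$, and since $\omega(A)=\omega(B)$, the other outcomes can be paired up by Lemma~\ref{midpoint}.

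\emph{The variables.} For each $v$, use (\ref{local}) to write $(x^{(v)},T(x))$ as a convex combination of signed states. Let $\mu_\rho$ be the total weight of type $\rho$. For each group $l$ of $v$ we have $\mu_{l^+}-\mu_{l^-}=\tau_l(x)$. The exchange in Lemma~\ref{cancel} preserves the sum of the signs, so we may assume $\min\{\mu_{l^+},\mu_{l^-}\}=0$, that is, $\mu_{l^\pm}=\omega(l^\pm)$. The equations $\sum_\rho\mu_\rho=1$ and $\sum_\rho\sg(\rho)\mu_\rho=T(x)$ then determine $\mu_A$ and $\mu_B$. It follows that $\mu$ is the distribution of the type at $v$ of a scenario drawn from $\omega$.

Draw $\sigma$ from $\omega$, and then draw a state for each $v$ from its convex combination, conditioned on the type of $\sigma$. This gives a configuration $X$ with $\mathbb E X=x$ that meets all requirements, except that links may fail to be closed. We repair the links one at a time. Each repair changes only the two groups of the link.

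\emph{The links.} Fix a link $(a,b)$. Let $N$ be the set of scenarios of sign $-1$, and let $\gamma:=\omega(N)=\frac12(1-T(x))$. For $w\in\{a,b\}$, let $M_w$ consist of $w^+$ and all scenarios of sign $1$ other than $w^-$. The conditions at the owner of $w$ refer to $X_w$ only when $\sigma\in M_w$, and only through acceptance. The scenario $w^+$ lies in both $M_w$ and $N$, the scenario $w^-$ lies in neither, and every other scenario lies in exactly one. Hence
$$\omega(M_w)+\gamma=1+\tau_w(x)=x^w([D]).$$

The vector $(\Pr[\sigma\in M_a,\ \min X_a=p])_{p\in[D]}$ is at most $x^a$ and has total mass $\omega(M_a)$. By moving mass downwards, we can define on the event $\sigma\in M_a$ a random element $\xi_a\leq\min X_a$ whose distribution is the lowest $\omega(M_a)$ of $x^a$. Similarly, on $\sigma\in M_b$ we define $\xi_b\geq\max X_b$ whose distribution is the highest $\omega(M_b)$ of $x^b$.

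What is left is the highest $\gamma$ of $x^a$ and the lowest $\gamma$ of $x^b$. List these masses in increasing order by nondecreasing functions $h_a,h_b:(0,\gamma)\to[D]$. By (\ref{link}) and Lemma~\ref{match} with $\lambda=0$, we have $h_a\geq h_b$ almost everywhere. Partition $(0,\gamma)$ into intervals $J_\sigma$ of length $\omega(\sigma)$, for $\sigma\in N$, with $J_{b^+}$ first and $J_{a^+}$ last. Given $\sigma\in N$, draw $t$ uniformly from $J_\sigma$. For $w\in\{a,b\}$, let the new set $X_w$ contain $\xi_w$ if $\sigma\in M_w$, and $h_w(t)$ if $\sigma\in N$.

The conditions at the owners are preserved, and the link is closed whenever $\sigma\in N$. Cardinalities and expectations are also preserved, provided that $\xi_w\neq h_w(t)$ when $\sigma=w^+$. We now arrange this for $w=a$. The argument for $b$ is symmetric and concerns a disjoint event.

Choose $\theta$ such that the lowest $\omega(M_a)$ of $x^a$ is supported on $[1,\theta]$ and the rest on $[\theta,D]$. A collision requires $\xi_a=h_a(t)=\theta$. Let $\delta:=x^a({>}\theta)$. Since $J_{a^+}$ is the last interval,
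$$\Pr[\sigma=a^+,\ h_a(t)=\theta]=\max\{\omega(a^+)-\delta,0\}.$$
If $\sigma=a^+$ and $\xi_a=\theta$, then the old set $X_a$ had two distinct elements, both at least $\theta$. One of them exceeded $\theta$, so
$$\Pr[\sigma=a^+,\ \xi_a=\theta]\leq\min\{\omega(a^+),\delta\}.$$
These two probabilities sum to at most $\omega(a^+)$. Conditionally on $\sigma=a^+$, we can therefore couple $t$ with $\xi_a$ so that $t$ remains uniform and the two events are disjoint. This completes the repair.
\end{proof}

\subsection{The local polytopes}

The polytope $R_v$ has polynomially many vertices, but its dimension grows with $D$, so this alone does not bound its number of facets. We obtain a bound by showing that $R_v$ is the union, and not just the convex hull, of polynomially many polytopes with short descriptions.

\begin{proposition}\label{size}
A linear description of $R_v$ without additional variables can be computed in time $D^{O(1)}$.
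\end{proposition}
\begin{proof}
There are $O(1)$ groups and types at $v$, and $D^{O(1)}$ states. A \emph{profile} $\pi$ assigns two values $s_\rho,\theta_\rho\in[D]$ to each type $\rho$. A state of type $\rho$ \emph{conforms} to $\pi$ if
\begin{itemize}
\item it satisfies its condition when $s_\rho$ is the only value that may be selected, and
\item its two-element set $X_l$, if it has one, satisfies $\min X_l\leq\theta_\rho\leq\max X_l$.
\end{itemize}
Let $R^\pi\subseteq R_v$ be the convex hull of the conforming signed states. There are $D^{O(1)}$ profiles.

\emph{Step 1: $R_v=\bigcup_\pi R^\pi$.} Call a state \emph{rigid} if the condition of its type mentions selection and none of its private units is strict. A rigid state selects a value, which is unique by (\ref{tie}). Every other state satisfies its condition without selecting a value. Given a point of $R_v$, choose a representation by signed states that minimizes the total weight of rigid states. Subject to this, maximize the weighted sum of $\max X_l-\min X_l$ over the two-element sets.

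Suppose that two rigid states of the same type $\rho$ have positive weight and select $s\neq t$. Consider units 1 and 2 if $\rho=w^+$ for a port $w$, units 3 and 4 if $\rho=w^-$, and any two private units of singletons otherwise. Their entries are $(s,s),(s,s)$ in one state and $(t,t),(t,t)$ in the other. Replace these by $(s,t),(t,s)$ and by $(t,s),(s,t)$. We obtain two nonrigid states of type $\rho$ with the same sum. Shifting a small weight to them contradicts our choice. Thus the rigid states of each type select a common value $s_\rho$.

Next, suppose that two states of type $l^+$ have positive weight and use the sets $\{p,q\}$ and $\{p',q'\}$ with $p<q<p'<q'$. Replace these sets by $\{p,p'\}$ and $\{q,q'\}$. This raises a maximum and lowers a minimum. Hence all conditions are preserved and no state becomes rigid, while the second objective increases. This is again a contradiction. Therefore the intervals $[\min X_l,\max X_l]$ of each type intersect pairwise, and so they share a point $\theta_\rho$.

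\emph{Step 2: describing $R^\pi$.} Partition $[D]$ into $O(1)$ intervals so that every $\theta_\rho$ and every $\varphi_l(s_\rho)$ forms an interval by itself. In a conforming state, the elements of a two-element set lie in different intervals. Hence each private unit has at most one pair of a left and a right element in a common interval.

The \emph{class} of such a state records its type, the interval of each of its elements, and, for each of the pairs just mentioned, whether the left element is smaller than the right one. These data determine strictness, closedness, and the acceptance of $s_\rho$. Thus every choice of elements with the same data is a conforming state. There are $O(1)$ classes, and each is a Cartesian product of factors of the forms
$$I,\qquad\{(p,r)\in I^2\ |\ p<r\},\qquad\{(p,r)\in I^2\ |\ p\geq r\},$$
where $I$ is one of the intervals.

Introduce a weight $\nu_C\geq0$ for each class $C$. We claim that $(y,z)\in R^\pi$ if and only if $y\geq0$ and there are weights such that:
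\begin{enumerate}
\item[(a)] $\sum_C\nu_C=1$ and $\sum_C\sg(C)\nu_C=z$, where $\sg(C)$ is the sign of the type of $C$;
\item[(b)] for each group $l$ and interval $I$, the mass $y^l(I)$ equals the total weight of the classes that place an element of $l$ in $I$;
\item[(c)] for each private unit $(a,b)$ and interval $I$, the restrictions of $y^a$ and $y^b$ to $I$ satisfy the inequalities of Lemma~\ref{match}. Here $\lambda$ and $\gamma$ are the total weights of the classes having, for this unit and interval, a factor of the second and of the third form.
\end{enumerate}
Necessity follows from Lemma~\ref{match}. For sufficiency, take the weightings provided by that lemma and divide them among the corresponding factors in proportion to $\nu$. By (b), the unused mass can be divided in the same way among the factors of the first form. Taking the product distribution within each class represents $(y,z)$.

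This is a linear system with $O(D)$ constraints and only $O(1)$ additional variables. Fourier--Motzkin elimination therefore yields a description of $R^\pi$ in time $D^{O(1)}$.

\emph{Step 3: describing $R_v$.} Collect the inequalities obtained for all profiles. Keep those that hold for all signed states, and add equations for the affine hull of $R_v$. To see that no facet $G$ of $R_v$ is missed, note that the polytopes $R^\pi$ with $\dim R^\pi=\dim R_v$ already cover $R_v$, since their union is closed and dense in $R_v$. One of them meets $G$ in a set of dimension $\dim G$. This set is a facet of $R^\pi$, and the inequality defining it is valid for $R_v$ and defines $G$.
\end{proof}

There are $2^g=2^{O(k)}$ inequalities in (\ref{budget}) and $O(kD)$ in (\ref{link}). Hence Propositions~\ref{props}, \ref{integral}, and \ref{size} prove Theorem~\ref{main}. The encoding length $m$ of the system satisfies
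\begin{equation}\label{length}
\max\{2^g,D\}\leq m\leq2^{O(k)}D^{O(1)},\qquad\text{where }g\geq k.
\end{equation}
In particular, $P$ has at most $(2g+1)D^{g+1}=m^{O(\log m)}$ vertices.

\section{Applications}\label{app}

\subsection{Optimization}

By the sparsification lemma \cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. The second reduction below routes constraints through a sparse network. This technique is known: it goes back to Marx \cite{Marx}, and Bene\v{s} networks are used for it in \cite{CDNW}.

\begin{theorem}\label{hard}
The forbidden-facet problem cannot be solved in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$, and it cannot be solved in time $m^{o(\log m/\log\log m)}$ unless ETH fails. Both statements hold even if the slack of $F$ takes values in $\{0,1,2\}$ on $\VV(P)$ and the objective is to minimize this slack.
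\end{theorem}
\begin{proof}
In Theorem~\ref{main}, the minimum of the slack $T+1$ over $\VV(P)\setminus\VV(F)$ is $1$ if the order system has a solution, and $2$ otherwise. It remains to construct hard order systems. We use variables with arbitrary nonempty finite value sets, each occurring in at most four equations. Mapping $[D]$ onto each value set gives an order system with $\Delta=8$.

First, consider the $\mathrm{W}[1]$-complete problem of deciding whether a graph with $n$ nodes and at least one edge has a clique of size $\kappa$ \cite{DF}. Take a $\kappa\times\kappa$ grid of variables. The value at position $(i,j)$ is a pair of nodes, which are equal if $i=j$ and adjacent otherwise. Neighbors in a row must agree on the first node, and neighbors in a column on the second. The solutions correspond to the ordered $\kappa$-cliques. Since $k=\kappa^2$ and $D\leq n^2$, a polynomial algorithm for the forbidden-facet problem would decide the clique problem in time $2^{O(\kappa^2)}n^{O(1)}$.

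Second, consider a 3-CNF formula with $N$ clauses. Let $h=\Theta(\sqrt{N/\log N})$ be a power of two, and distribute the clauses evenly among $h$ bins. Each bin is a variable whose value specifies a satisfying assignment for each of its clauses separately. For every two consecutive occurrences of a Boolean variable, we create a request from the bin of the first to the bin of the second, asking that the two bits be equal. The requests form a bipartite multigraph of maximum degree at most $3\lceil N/h\rceil$, so they can be split into that many matchings.

The Bene\v{s} network with $h$ inputs and $h$ outputs has $\Theta(h\log h)$ nodes of degree at most four, and its inputs and outputs have degree two. Any matching from inputs to outputs can be routed in it along node-disjoint paths, in polynomial time \cite[Section~3.2]{Leighton}. Join bin $i$ to input $i$ and to output $i$, and route each matching. Every network node becomes a variable holding one bit for each of the $O(N/h)$ paths through it. For each edge, including those at the bins, one equation requires its ends to agree on the bits of the requests that use it.

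This system has a solution if and only if the formula is satisfiable. It has $k=\Theta(h\log h)$ and $D=2^{O(N/h)}$. By (\ref{length}), we get $\log m=\Theta(\sqrt{N\log N})$, and thus $(\log m)^2/\log\log m=\Theta(N)$. The instance is constructed in time $2^{o(N)}$, and the assumed algorithm would solve it in time $2^{o(N)}$.
\end{proof}

Three slack values are necessary for such a result. If there are only two, then $\forb(P,F)$ is a face of $P$. The proof also shows that the same lower bounds apply to computing the second smallest \emph{value} of a linear function on the vertices of an explicit 0-1 polytope. In contrast, a second-best \emph{vertex}, where ties are allowed, can be found in polynomial time \cite{Lawler,AADK}.

\subsection{Linear extended formulations}

Let $Q$ be the convex hull of the encodings of the solutions of an order system. In Theorem~\ref{main}, the inequality $T\geq0$ defines a face of $\forb(P,F)$ that projects onto $Q$. Hence
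\begin{equation}\label{transfer}
\xc(\forb(P,F))\geq\xc(Q).
\end{equation}
To make $Q$ hard, we use lifted Tseitin formulas, as was done for stable set polytopes in \cite{GJW}. We need three known results.

First, let $M$ be a matrix whose rows are affine functions nonnegative on $Q$, evaluated at points of $Q$. Then the nonnegative rank of $M$ is at most $\xc(Q)+1$ \cite{Yannakakis,FMPTW}.

Second, let $H=(V,E)$ be a graph with $k$ nodes, and fix signs $(\chi_v)_{v\in V}$ with product $-1$. For $z\in\{-1,1\}^E$, let $u_H(z)$ be the number of nodes $v$ with $\prod_{e\ni v}z_e\neq\chi_v$. Then $u_H\geq1$. Grigoriev's degree bound \cite{Grigoriev} (see also \cite{Schoenebeck}) gives constants $r\geq3$ and $\alpha>0$ and arbitrarily large $r$-regular graphs $H$ with the following property. There is a linear functional $L$ on the functions of degree at most $\alpha k$ on $\{-1,1\}^E$ such that
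$$L(1)=1,\qquad L(u_H)=0,\qquad L(q^2)\geq0\quad\text{whenever }\deg q\leq\alpha k/2.$$
For these graphs we set $f_H:=(u_H-1)/(k/2-1)$. This function is nonnegative, has mean $1$, and has degree at most $r$.

Third, for $f:\{-1,1\}^n\to\RR_+$, let $\deg_+(f)$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ coordinates each. Kothari, Meka, and Raghavendra \cite[Theorem~1.7]{KMR} give constants $c_1,c_2>0$ and maps $G_\beta:\{0,1\}^\beta\times\{0,1\}^\beta\to\{-1,1\}$ with the following property. If $f$ has mean $1$ and $\beta\geq c_2\log n$, then the matrix
$$M_f(x,y):=f\big(G_\beta(x_1,y_1),\ldots,G_\beta(x_n,y_n)\big)$$
has nonnegative rank at least $2^{c_1\beta(\deg_+(f+1/n)-8\deg f)}$.

\begin{theorem}\label{xc}
There are a constant $c>0$ and 0-1 polytopes $P$, given by inequality systems of arbitrarily large encoding length $m$, each with a facet $F$ such that
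$$\xc(\forb(P,F))\geq m^{c\log m}.$$
The slack of $F$ takes values in $\{0,1,2\}$ on $\VV(P)$.
\end{theorem}
\begin{proof}
Take a graph $H$ as above and a finite set $Y$. Consider the order system with one variable per node $v$, whose value is a labeling of the edges at $v$ by elements of $Y$. Adjacent nodes must agree on their common edge. Here $\Delta=2r$ and $D=|Y|^r$, and the solutions correspond to the labelings $y\in Y^E$. Let $Q_H(Y)$ be the convex hull of their encodings.

Each term of $u_H$ involves only the edges at one node. Hence, for any maps $z_e:Y\to\{-1,1\}$, the function
\begin{equation}\label{affine}
y\mapsto f_H\big((z_e(y_e))_{e\in E}\big)
\end{equation}
is affine in the encoding of $y$. It is nonnegative on $Q_H(Y)$.

Let $\beta:=k$ and $Y:=\{0,1\}^\beta$. For large $k$ we have $\beta\geq c_2\log|E|$, and every row of $M_{f_H}$ has the form (\ref{affine}). Moreover,
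$$L\Big(f_H+\frac1{|E|}\Big)=-\frac1{k/2-1}+\frac2{rk}<0.$$
A nonnegative function of $d$ coordinates is the square of a function of degree at most $d$. Therefore $\deg_+(f_H+1/|E|)>\alpha k/2$, and we obtain $\xc(Q_H(Y))\geq2^{\Omega(k^2)}$. Since $D=2^{rk}$, we have $m=2^{\Theta(k)}$ by (\ref{length}). The result follows from (\ref{transfer}).
\end{proof}

Since these polytopes have $m^{O(\log m)}$ vertices, they satisfy $\xc(\forb(P,F))=m^{\Theta(\log m)}$.

\section{Extension to semidefinite formulations}\label{sdp}

Let $\xc_{\mathrm{psd}}(Q)$ be the least $d$ such that $Q$ is a linear image of an affine slice of the cone of positive semidefinite $d\times d$ matrices. This quantity does not increase under taking faces or projections, so (\ref{transfer}) holds for it as well. A matrix of nonnegative affine functions on $Q$, evaluated at points of $Q$, has positive semidefinite rank at most $\xc_{\mathrm{psd}}(Q)+1$ \cite{FMPTW,GPT}.

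We use a theorem of Lee, Raghavendra, and Steurer \cite[Theorem~1.8]{LRS}. Let $f:\{-1,1\}^n\to\RR_+$, and let $d+2$ be the least degree of a sum-of-squares representation of $f$ on the cube. For $N\geq2n$, consider the matrix with entries $f(x_{y_1},\ldots,x_{y_n})$, indexed by $x\in\{-1,1\}^N$ and by $y_1<\cdots<y_n$ in $[N]$. Its positive semidefinite rank is at least $C_f(N/\log N)^{d/4}$, where $C_f>0$ depends only on $f$.

\begin{theorem}
For every $c>0$, there are 0-1 polytopes $P$, given by inequality systems of arbitrarily large encoding length $m$, each with a facet $F$ such that $\xc_{\mathrm{psd}}(\forb(P,F))>m^c$. The slack of $F$ takes values in $\{0,1,2\}$ on $\VV(P)$.
\end{theorem}
\begin{proof}
Fix a graph $H$ as in the previous section, and apply Theorem~\ref{main} to the order system defining $Q_H([N])$. By (\ref{length}), we have $m\leq2^{c_0k}N^{c_0}$ for an absolute constant $c_0$. Since $L(f_H)<0$, every sum-of-squares representation of $f_H$ has degree larger than $\alpha k$. The rows of the above matrix for $f_H$ have the form (\ref{affine}), restricted to increasing labelings. Hence
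$$\xc_{\mathrm{psd}}(\forb(P,F))\geq C_{f_H}(N/\log N)^{(\alpha k-2)/4}-1.$$
Choose $H$ with $(\alpha k-2)/4>cc_0$, and then let $N$ grow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Angulo} G.~Angulo, \emph{Polyhedral bounds for forbidden-vertices sets and no-good cut relaxations}, Optimization Online, 2026.

\bibitem{AADK} G.~Angulo, S.~Ahmed, S.~S. Dey, and V.~Kaibel, \emph{Forbidden vertices}, Math. Oper. Res. \textbf{40} (2015). Statement numbers refer to arXiv:1309.2545.

\bibitem{BEGT} E.~Boros, K.~Elbassioni, V.~Gurvich, and H.~R. Tiwary, \emph{Characterization of the vertices and extreme directions of the negative cycles polyhedron and hardness of generating vertices of 0/1-polyhedra}, arXiv:0801.3790.

\bibitem{CDNW} R.~Curticapean, S.~D\"oring, D.~Neuen, and J.~Wang, \emph{Can you link up with treewidth?}, STACS 2025.

\bibitem{DF} R.~G. Downey and M.~R. Fellows, \emph{Fixed-parameter tractability and completeness II: On completeness for W[1]}, Theoret. Comput. Sci. \textbf{141} (1995).

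\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de Wolf, \emph{Exponential lower bounds for polytopes in combinatorial optimization}, J. ACM \textbf{62} (2015).

\bibitem{FLM} K.~Fukuda, T.~M. Liebling, and F.~Margot, \emph{Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron}, Comput. Geom. \textbf{8} (1997).

\bibitem{GJW} M.~G\"o\"os, R.~Jain, and T.~Watson, \emph{Extension complexity of independent set polytopes}, SIAM J. Comput. \textbf{47} (2018).

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. \textbf{38} (2013).

\bibitem{Grigoriev} D.~Grigoriev, \emph{Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. \textbf{259} (2001).

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. \textbf{63} (2001).

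\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra, \emph{Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs}, STOC 2017. Statement numbers refer to arXiv:1610.02704.

\bibitem{Lawler} E.~L. Lawler, \emph{A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem}, Management Sci. \textbf{18} (1972).

\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, STOC 2015. Statement numbers refer to arXiv:1411.6317.

\bibitem{Leighton} F.~T. Leighton, \emph{Introduction to Parallel Algorithms and Architectures}, Morgan Kaufmann, 1992.

\bibitem{Marx} D.~Marx, \emph{Can you beat treewidth?}, Theory Comput. \textbf{6} (2010).

\bibitem{Schoenebeck} G.~Schoenebeck, \emph{Linear level Lasserre lower bounds for certain $k$-CSPs}, FOCS 2008.

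\bibitem{Yannakakis} M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. \textbf{43} (1991).

\end{thebibliography}

\end{document}
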